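# Try-Once-Discard Scheduling Can Force Transmission Intervals of Order $\epsilon^\nu$ on Observers for Networked Linear Systems with Fast and Slow Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when any observer can estimate the state of a linear plant if the network serves the sensor whose raw reading has changed most, as the try-once-discard (TOD) protocol does. For observable plants with one time scale, the answer is an eigenvector test. We then consider singularly perturbed plants with detectable slow dynamics and observable, non-Hurwitz fast dynamics, with TOD on the fast nodes and a timetable on the slow ones. When an integer index $\nu$ is finite, error bounds uniform in the small parameter $\epsilon$ are achieved with fast transmission intervals of order $\epsilon^\nu$, against order $\epsilon$ for round robin. This order is optimal if the boundary-layer system passes the test or has real spectrum. Every positive integer occurs as an optimal exponent, and so does $3/2$.

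**Keywords:** Networked control systems, observer design, singularly perturbed systems, scheduling protocols, fundamental limitations

## 1. Introduction

In a networked control system (NCS), sensors take turns on a shared channel and a protocol decides whose turn it is. Round robin (RR) follows a timetable. Try-once-discard (TOD) serves the node whose reading is furthest from the value it last sent (Walsh et al., 2002; Nešić and Teel, 2004). In a singularly perturbed NCS (SPNCS) with small parameter $\epsilon$, most of the traffic comes from the fast nodes, so their protocol matters most. For stabilization, both RR and TOD work with a fast maximum allowable transmission interval (MATI) of order $\epsilon$ (Wang et al., 2025a).

Estimation differs because the readings need not converge. For a single time scale, Dačić and Nešić (2008) design the observer and the protocol together. Postoyan and Nešić (2012a,b) give emulation results, including semiglobal practical convergence for a class of protocols that contains TOD. Maass et al. (2020) obtain input-to-state stability under persistently exciting protocols, and Zou et al. (2016) construct set-membership filters under weighted TOD. For two time scales, Wang et al. (2025b) prove a derivative-input-to-state stability (DISS) bound, in the sense of Angeli et al. (2003), with a fast MATI of order $\epsilon$. Their sensors compete on raw readings, and their protocol assumption then excludes TOD with two or more nodes (Remark 1). These works give sufficient conditions for particular observers. To our knowledge, it has not been asked which plants admit *some* observer under TOD, and at what MATI.

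In this work, we study that question for linear plants. The difficulty is that a node which sees an unstable fast mode must outbid nodes which merely drift with the slow states. If its own drift pauses, it is starved while the mode grows.

There are two main contributions. First, for observable plants with one time scale, we prove that a DISS observer exists under TOD, for some MATI, if and only if an eigenvector test holds (Theorem 1). Second, we study SPNCS with non-Hurwitz fast dynamics, TOD on the fast nodes and a timetable on the slow ones, under the observability conditions of Assumption 1. We define an index $\nu\in\{1,2,\dots,\infty\}$ and prove the following for error bounds uniform in $\epsilon$ (Theorems 2 and 3).

- Some fast MATI works if and only if $\nu<\infty$, and then order $\epsilon^\nu$ suffices. Order $\epsilon$ works if and only if $\nu=1$.
- No observer improves on $\epsilon^\nu$ if the boundary-layer system passes the test or has real spectrum.
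- Suppose the fast eigenvalues are simple and some node is blind to an unstable fast mode. Let $m$ be the least number of scalar outputs carried by the nodes that see one such mode. With $n_x>m$ slow states and generic slow dynamics and coupling, the optimal order is $\epsilon^{\lceil n_x/m\rceil}$.

Thus the number of *slow* states can set the exponent of the *fast* MATI, which separate analyses of the reduced and boundary-layer systems cannot detect. The results hold for every protocol that is greedy in the sense of Section 2.2.

**Notation:** $|\cdot|$ is the Euclidean or induced norm, $\|f\|_t:=\sup_{0\le s\le t}|f(s)|$ (essential supremum for $\dot u$), and $\operatorname{osc}_I f:=\sup_{s,s'\in I}|f(s)-f(s')|$. We write $f\asymp g$ if $f/g$ lies between two positive constants for all small $\epsilon>0$. If the rows of $C$ are divided among nodes, $C_i$ holds the rows of node $i$ and $C_S$ those of a set $S$ of nodes. Eigenvectors may be complex. An eigenvector $w$ is *unstable* if its eigenvalue has nonnegative real part, and node $i$ *sees* $w$ if $C_iw\ne0$.

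## 2. Problem setting

### 2.1 Plant and observer

We take the plant of Wang et al. (2025b),

$$
\begin{aligned}
\dot x&=A_{11}x+A_{12}z+B_1u, &\qquad \tilde y_s&=C_{1s}x+v_1,\\
\epsilon\dot z&=A_{21}x+A_{22}z+B_2u, & \tilde y&=y+v_2,\quad y=C_{2s}x+C_{2f}z.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{n_x}$, $z\in\mathbb R^{n_z}$, the input $u$ is absolutely continuous, and $\dot u$ and the noise $v=(v_1,v_2)$ are bounded. Let
$$A_0:=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad C_0:=C_{2s}-C_{2f}A_{22}^{-1}A_{21}.$$

**Assumption 1.** $A_{22}$ is invertible and not Hurwitz, $(A_{22},C_{2f})$ is observable, and $(A_0,C_{1s})$ is detectable.

An *observer* is any deterministic causal map that produces a state estimate from an initial estimate, the initial held values, and the instants, senders and contents of the received packets. It may depend on the plant, the protocol and $\epsilon$. For its error $\delta=(\delta_x,\delta_z)$ we seek the DISS bound

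$$
|\delta(t)|\le ke^{-at/\epsilon}|\delta(0)|+ke^{-at}\big(|\delta_x(0)|+\epsilon|\delta_z(0)|\big)+\gamma\big(\|v\|_t+\|\dot u\|_t\big),\tag{2}
$$

in which each part of the initial error decays on its own time scale. We also consider the much weaker bound

$$
|\delta(t)|\le k|\delta(0)|+\gamma\big(\|v\|_t+\|\dot u\|_t\big).\tag{3}
$$

### 2.2 Network

Slow signals follow a timetable that does not depend on the data. The input and each node of $\tilde y_s$ are sent at least once in every interval $(t,t+\tau^s]$. The held input starts at $\hat u(0)=u(0)$, so $|\hat u(t)-u(t)|\le\tau^s\|\dot u\|_t$.

The fast output is divided among the nodes $\mathcal I:=\{1,\dots,\ell\}$. Its transmission instants $t_1,t_2,\dots$ are arbitrary subject to

$$
t_0=0,\qquad 0<t_{j+1}-t_j\le\tau^f_{\rm mati},\qquad t_j\to\infty.\tag{4}
$$

The held value $\hat y$ is constant between transmissions, and $\hat y(0)$ is arbitrary. At each transmission, a deterministic causal protocol selects a node $i$, and $\hat y_i$ is reset to $\tilde y_i$. Let $e:=\hat y-\tilde y$ before the reset. We call the protocol *greedy* if there is $c\in(0,1]$ such that the selected node always satisfies

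$$
|e_i|\ge c\max_{i'\in\mathcal I}|e_{i'}|.\tag{5}
$$

TOD is the case $c=1$, and weighted TOD is also greedy. So is every protocol with a time-invariant, $M$-Lipschitz Lyapunov function satisfying $W(e)\ge\underline a|e|$ and $W(e^+)\le\lambda W(e)$, where $\underline a>0$ and $\lambda<1$. Indeed, $(1-\lambda)\underline a|e|\le W(e)-W(e^+)\le M|e_i|$.

**Definition 1.** A function $\tau^f_{\rm mati}(\epsilon)>0$ is an *admissible MATI* for a protocol if there are $\tau^s,k,a,\gamma,\epsilon^*>0$ with the following property. For each $\epsilon\in(0,\epsilon^*]$, some observer satisfies (2) for all initial conditions, inputs, noises and transmission instants.

**Remark 1.** Assumption 1 of Wang et al. (2025b) asks the protocol to contract a Lyapunov function of the network-induced error on the *innovation*, although the node is selected from the measured error $e$. For $\ell\ge2$, no greedy protocol does this for all $e$. If $e\neq0$ is supported on node 1, an innovation error on node 2 is left unchanged at every step. One can instead arbitrate on the mismatch between two systems, as Postoyan et al. (2014) do for tracking, but the sensors then need the observer's output.

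## 3. A fast-time model for the SPNCS

### 3.1 Change of coordinates

We use the decoupling transformation of Chang (1972); see Kokotović et al. (1986, Chapter 2). There are matrices $L(\epsilon)$ and $H(\epsilon)$, analytic near $\epsilon=0$, such that $\eta:=z+Lx$ and $\xi:=x-\epsilon H\eta$ satisfy

$$
\begin{aligned}
\dot\xi&=A_s\xi+B_su, &\qquad \tilde y_s&=C_{1s}(\xi+\epsilon H\eta)+v_1,\\
\epsilon\dot\eta&=A_f\eta+B_fu, & y&=C_s\xi+C_f\eta.
\end{aligned}\tag{6}
$$

The matrices $B_s,B_f$ are bounded, and $(A_s,C_s,A_f,C_f)=(A_0,C_0,A_{22},C_{2f})+O(\epsilon)$.

### 3.2 Full order system

Let $\sigma:=t/\epsilon$, $h:=\tau^f_{\rm mati}/\epsilon$ and $\chi:=(x,z)\in\mathbb R^n$. With a prime denoting $d/d\sigma$,

$$
\chi'=A\chi+Bu,\qquad y=C\chi,\tag{7}
$$

where
$$A=\begin{bmatrix}\epsilon A_{11}&\epsilon A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}\epsilon B_1\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}C_{2s}&C_{2f}\end{bmatrix}.$$

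A greedy protocol reacts to changes in $y$, and hence to the velocity $p=\chi'$. Velocities fill the $A$-invariant subspace $\mathcal R:=\operatorname{im}[A\ B]$. We measure how strongly $p$ moves the nodes in $S\subseteq\mathcal I$ by the seminorm

$$
|p|_S:=\big|(C_Sp,\;C_SAp,\;\dots,\;C_SA^{n-1}p)\big|.
$$

For an unstable eigenvector $w$ of $A_{22}$, let $Z(w):=\{i:C_{2f,i}w\ne0\}$. We call these the *critical sets* and denote their finite family by $\mathcal Z$. By the Hautus test, $(A_{22},C_{2f,S})$ is detectable if and only if $S$ meets every critical set. Let $\mu(\epsilon)$ be the largest number in $[0,1]$ such that

$$
|p|_Z\ge\mu\,|p|_{\mathcal I}\qquad\text{for all }p\in\mathcal R,\ Z\in\mathcal Z.\tag{8}
$$

**Lemma 1.** Under Assumption 1, either $\mu(\epsilon)\asymp\epsilon^{\nu-1}$ for an integer $\nu\ge1$, or $\mu(\epsilon)=0$ for all small $\epsilon>0$. In the second case we set $\nu:=\infty$.

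**Proof:** Let $Q(\epsilon)$ be the observability matrix of (7) multiplied by $[A\ B]$. It is polynomial in $\epsilon$, and $Q(0)\ne0$. By its Smith form, for small $\epsilon>0$ it has the same range as a polynomial matrix $U(\epsilon)$ with $U(0)$ injective. Hence $\mu$ is within constant factors of $\min_{Z}\min_{|\zeta|=1}|U_Z\zeta|$, where $U_Z$ holds the rows belonging to $Z$. By the Smith form of $U_Z$, each inner minimum is either identically zero or of the order of a nonnegative integer power of $\epsilon$. ∎

## 4. Stability analysis

We start with a single time scale. Consider (7) with arbitrary constant matrices, $\sigma=t$, measured output $\tilde y=y+v$ and no slow output. The critical sets and $\mu$ are then defined from the unstable eigenvectors of $A$ and the rows of $C$.

**Condition 1.** For every unstable eigenvector $w$ of $A$ and every eigenvector $p$ of $A$ in the complex range of $[A\ B]$, some node sees both $w$ and $p$.

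**Theorem 1.** *Let $(A,C)$ be observable, and fix $\tau^s>0$ and a greedy protocol. If Condition 1 holds, then for every sufficiently small MATI there are an observer and $k,a,\gamma>0$ such that all solutions satisfy*

$$
|\delta(t)|\le ke^{-at}|\delta(0)|+\gamma\big(\|v\|_t+\|\dot u\|_t\big).\tag{9}
$$

*If Condition 1 fails, no observer satisfies (9) for any MATI, even when $v=0$ and $u$ is constant.*

**Proof:** See Appendices A and B.

**Remark 2.** For $A=I$ and scalar nodes, Condition 1 says that whenever the rows of $C$ are split into two groups, one group spans $\mathbb R^n$. This is the complement property of real phase retrieval (Balan et al., 2006). It requires at least $2n-1$ sensors, whereas $n$ suffice under RR.

We now return to (1). The next condition holds if $A_{22}$ has real spectrum. It also holds if the boundary-layer system $(A_{22},B_2,C_{2f})$ satisfies Condition 1.

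**Condition 2.** For each $Z\in\mathcal Z$, every eigenvector of $A_{22}$ that no node of $Z$ sees has a real eigenvalue.

**Theorem 2.** *Consider (1) under Assumption 1, with the network of Section 2.2 and any fixed greedy protocol.*

1. *If $\nu<\infty$, then $T^*\epsilon^\nu$ is an admissible MATI for some $T^*>0$.*
2. *If $\nu=\infty$, no MATI is admissible. If $\nu<\infty$, every admissible MATI is $O(\epsilon^{(\nu+1)/2})$.*
3. *If $\nu<\infty$ and Condition 2 holds, every admissible MATI is $O(\epsilon^\nu)$.*

*Under RR, in contrast, some $T^*\epsilon$ is admissible and every admissible MATI is $O(\epsilon)$.*

**Proof:** See Appendices A and B.

For generic slow dynamics, the exponent is explicit in the following setting, and Condition 2 is not needed.

**Theorem 3.** *Fix $A_{22}$ and $C_{2f}$ as in Assumption 1, and fix the nodes. Suppose that $A_{22}$ has simple eigenvalues and that some critical set differs from $\mathcal I$. Let $m$ be the least number of rows of $C_{2f,Z}$ over $Z\in\mathcal Z$, and let $n_x>m$. Then, for $(A_{11},A_{12},A_{21},C_{2s})$ outside a proper algebraic set, all $B_1,B_2$, and all $C_{1s}$ satisfying Assumption 1,*
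$$\nu=\lceil n_x/m\rceil .$$
*Moreover, for each greedy protocol, some $T^*\epsilon^\nu$ is admissible and every admissible MATI is $O(\epsilon^\nu)$.*

**Proof:** See Appendix C.

**Remark 3.** The observer behind Theorem 1 and the positive statements of Theorems 2 and 3 has finite memory and uses neither the noise level nor $c$. It corrects a copy of the plant by least squares at the end of each time frame. If the regularly served nodes make the fast dynamics detectable, it uses their packets. Otherwise it treats all held values as fresh. The key fact is that the held values are then accurate up to the size of the disturbances (Lemma 3). Drawing information from silence is a familiar idea in event-based estimation, e.g., Sijs and Lazar (2012).

**Remark 4.** The positive statements need no minimum transmission interval. The negative ones use only constant inputs and intervals in $[\tau^f_{\rm mati}/2,\tau^f_{\rm mati}]$, and they remain true if $\tilde y_s$ and $u$ are received continuously. If $A_{22}$ has no imaginary eigenvalue, the negative statements of Theorems 2 and 3 also hold with (3) in place of (2). These facts are part of the proof in Appendix B.

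## 5. Illustrative examples

**Every integer exponent occurs.** For $N\ge2$, consider

$$
\dot x_i=x_{i+1}\ (i<N),\qquad \dot x_N=u,\qquad \epsilon\dot z_1=z_1,\qquad \epsilon\dot z_2=-z_2,
$$

with slow output $x_1$ and fast nodes $y_1=x_1+z_1+z_2$ and $y_2=x_N+z_2$. Node 1 alone observes the boundary-layer system, so Condition 2 holds. Here $\mathcal Z=\{\{1\}\}$ and $\mathcal R=\mathbb R^n$.

In the coordinates $(\epsilon^{i-1}x_i,z)$, the pair $(A,C_1)$ is observable and independent of $\epsilon$. Hence
$$|p|_{\{1\}}\asymp|p_z|+\sum_i\epsilon^{i-1}|p_{x_i}|.$$
Node 2 reads $x_N$ directly, so $\mu\asymp\epsilon^{N-1}$. The optimal MATI under TOD is therefore of order $\epsilon^N$. Unplugging node 2 gives $\mu=1$ and restores order $\epsilon$.

The mechanism can be seen directly. Take $u\equiv1$, $v=0$, $t_j=j\tau$, $z_1(0)=\pm b$, and let the other plant states, $\hat y$ and the estimate start at zero. Node 2 bids $\tau$ at every transmission, while node 1 bids at most $t^N/N!+be^{t/\epsilon}$. For any $t<(N!\,\tau)^{1/N}$ and small $b$, TOD never serves node 1 on $[0,t]$, so both signs produce the same packets. Every observer satisfying (3) thus has
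$$k\ge\exp\big((N!\,\tau)^{1/N}/\epsilon\big).$$
For $N=2$, $\epsilon=10^{-3}$ and $\tau=\epsilon/10$, this exceeds $10^6$.

**The exponent $3/2$ occurs.** Let $\zeta:=z_2+\mathrm iz_3$ and $\lambda:=-1+\mathrm i$. Consider the input-free plant

$$
\dot x=z_2,\qquad \epsilon\dot z_1=z_1,\qquad \epsilon\dot\zeta=\lambda\zeta,
$$

with slow output $x$ and fast nodes $y_1=x+z_1$ and $y_2=z_2$. Then $x=\xi+\epsilon\operatorname{Re}(\zeta/\lambda)$ with $\xi$ constant, and $\mathcal Z=\{\{1\}\}$. For $p=A\chi$ we have $|p|_{\{1\}}\asymp|z_1|+\epsilon|\zeta|$ and $|p|_{\mathcal I}\asymp|z_1|+|\zeta|$. So $\nu=2$, and every admissible MATI is $O(\epsilon^{3/2})$. We show that this order is attained, so Condition 2 cannot be dropped from item 3 of Theorem 2.

Let $h=T^*\sqrt\epsilon\le1$, and suppose node 1 is silent during a frame of length $4\pi$ in fast time. The frame contains three zeros $s_j=s_0+j\pi$, $j=0,1,2$, of $y_2'=\operatorname{Re}(\lambda\zeta)$, each at least $\pi/2$ from its ends. Put $P:=|z_1(s_0)|+\epsilon|\zeta(s_0)|$.

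Node 2 wins the transmissions on both sides of $s_j$, and its bid at the second is $O(h^2|\zeta(s_0)|+\|v\|_t)$. By (5), the same bound holds for the bid of node 1. Since $y_1'=O(P)$ on the frame,
$$|y_1(s_j)-\hat y_1|=O\big((h^2/\epsilon+h)P+\|v\|_t\big).$$
Both $\lambda\zeta(s_0)$ and $\lambda^2$ are imaginary, so $\zeta(s_0)/\lambda$ is real. Therefore
$$y_1(s_j)-\hat y_1=(\xi-\hat y_1)+z_1(s_0)e^{j\pi}\pm\tfrac{\epsilon}{\sqrt2}|\zeta(s_0)|(-e^{-\pi})^j .$$
Inverting this Vandermonde system gives $P=O((h^2/\epsilon+h)P+\|v\|_t)$. For small $T^*$, it follows that $z_1=O(\|v\|_t)$ on the frame.

Now run a copy of the plant and reset its estimate of $\xi$ at each slow packet. At the end of each frame, recompute $z_1$ from a packet that node 1 sent in the frame, or set it to zero if there was none. The error in $\zeta$ decays as $e^{-t/\epsilon}$. The error in $x$ is $O\big(e^{-t}(|\delta_x(0)|+\epsilon|\delta_z(0)|)+\|v\|_t\big)$, and so is the error in $z_1$ after the first frame. Hence (2) holds.

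## 6. Conclusion

Under greedy scheduling of raw readings, an observable linear plant admits a DISS observer for small MATI exactly when it passes an eigenvector test. With two time scales and Assumption 1, the index $\nu$ decides whether bounds uniform in $\epsilon$ are possible and whether a fast MATI of order $\epsilon$ suffices. It gives the optimal order under Condition 2 and in the generic setting of Theorem 3. In the remaining cases we only bound that order between $\epsilon^\nu$ and $\epsilon^{(\nu+1)/2}$, and the two examples show that $\nu$ alone does not determine it for all plants. Greedy scheduling of the slow nodes is also left open.

## Appendix A. Proof of Theorems 1 and 2: sufficiency

In the appendices, $K$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $\epsilon$, the signals or the transmission instants.

We first record two estimates. The matrix $A$ stays bounded as $\epsilon\to0$, so the Cayley–Hamilton theorem gives

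$$
|f(A)p|_S\le K|p|_S,\qquad |C_Se^{A\sigma}p|\le K|p|_S,\tag{A.1}
$$

for polynomials $f$ of bounded degree and coefficients, and for bounded $\sigma$. Conversely, for each fixed bounded interval $I$ of positive length,

$$
|p|_S\le K\operatorname{osc}_I\int_0^\sigma C_Se^{As}p\,ds.\tag{A.2}
$$

Indeed, the integrand solves the differential equation given by the characteristic polynomial of $A$, with initial data of norm $|p|_S$. The oscillation is continuous in the coefficients and the initial data, and it is positive for nonzero data. Compactness gives (A.2).

**Frame observer:**

For $a>0$, write $\langle f\rangle_t:=\sup_{0\le s\le t}e^{-a(t-s)}|f(s)|$.

**Lemma 2.** Let $F\in\mathbb R^{n_F\times n_F}$, and let the rows of $G$ be divided among nodes. There are $T,\rho,a,K>0$ with the following property. Divide time into *frames* $[jT,(j+1)T)$, and each frame into $2n_F-1$ equal half-open *cells*. Let
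$$\dot\eta=\tilde F\eta+f+\tilde f,$$
where $\tilde F$, $\tilde G$ and $f$ are known, $|\tilde F-F|\le\rho$ and $|\tilde G-G|\le\rho$. Suppose that at the end of each frame one is given

- a set $S$ such that $(F,G_S)$ is detectable;
- for each $i\in S$ and each odd-numbered cell, an instant $s$ in that cell and a reading of $\tilde G_i\eta(s)$.

Let $E(s)$ bound both $|\tilde f(s)|$ and the errors of the readings taken at $s$. Then the observer constructed below, which does not use $E$, satisfies
$$|\delta(t)|\le K\big(e^{-at}|\delta(0)|+\langle E\rangle_t\big).$$

**Proof:** We begin with a zero count of the kind used by Wang et al. (2011). Let $\phi$ be a component of $Ge^{Fs}\eta$ with $n_F$ distinct zeros in $[0,T]$. By Rolle's theorem, each of $\phi,\dots,\phi^{(n_F-1)}$ has a zero there. By Cayley–Hamilton, the maximum $\Phi$ of their moduli on $[0,T]$ then satisfies $\Phi\le KT\Phi$, with $K$ depending only on $F$. Fix $T<1/K$, so that any such $\phi$ vanishes identically.

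Split the state space as $X_-\oplus X_+$, the spectral subspaces of $F$ for $\operatorname{Re}\lambda<0$ and $\operatorname{Re}\lambda\ge0$. Let $M$ stack the matrices $G_ie^{Fs}$ over the readings of a frame, with $s$ measured from its start. If $M\eta=0$, then $\eta$ is unobservable from $S$. So $M$ is injective on $X_+$. This remains true when the instants range over the closures of the odd cells, which are compact and disjoint. Hence the pseudo-inverse $M^\dagger$ of $M|_{X_+}$ is uniformly bounded.

The observer flows by $\dot\eta_o=\tilde F\eta_o+f$. At the end of the frame it adds $e^{FT}M^\dagger R$ to $\eta_o$, where $R$ stacks the readings minus the values $\tilde G_i\eta_o(s)$. Let $\delta_j$ be $\eta_o-\eta$ at the start of frame $j$, and let $E_j$ be the supremum of $E$ on that frame. Then
$$\delta_{j+1}=e^{FT}(I-M^\dagger M)\delta_j+O(\rho|\delta_j|+E_j).$$

The map $I-M^\dagger M$ sends $\delta_-+\delta_+$ to $\delta_--M^\dagger M\delta_-$, whose last term lies in $X_+$. Choose a norm $|\cdot|_*$ on $X_-$ in which $e^{FT}$ is a strict contraction, and put $V(\delta):=|\delta_-|_*+\beta|\delta_+|$. Taking first $\beta$ and then $\rho$ small gives
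$$V(\delta_{j+1})\le\vartheta V(\delta_j)+KE_j,\qquad\vartheta<1.$$
Within frame $j$ we have $|\delta(t)|\le K(|\delta_j|+\sup_{[jT,t]}E)$. The claim follows for any $a>0$ with $\vartheta e^{aT}<1$. ∎

**Held values:**

We work in the time $\sigma$ and take the frames of Lemma 2 for $(A_{22},C_{2f})$, or for $(A,C)$ in Theorem 1. A node is *active* in a frame if it transmits in every cell. Fix a final time $t^*$, consider only frames completed by then, and put $\Delta:=\|v\|_{t^*}+\|\dot u\|_{t^*}$.

**Lemma 3.** There are $h_0,K>0$ such that the following holds whenever $h\le h_0\mu$. If some critical set contains no active node in a frame, then $|\hat y-y|\le K\Delta$ at the midpoints of its cells.

**Proof:** Shift the frame to $[0,T)$. Let $\theta$ be the cell length and take $(\ell+1)h_0\le\theta/2$. Let $p\in\mathcal R$ be the velocity at the start of the frame. Since $\chi''=A\chi'+Bu'$ and $|u'|\le\Delta$, on the frame we have

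$$
y'(\sigma)=Ce^{A\sigma}p+O(\Delta).\tag{A.3}
$$

Put $\Theta:=\sup_{[\theta/2,T)}|\hat y-y|$, which is finite.

We first bound $\Theta$ by a counting argument like that of Walsh et al. (2002). For $\sigma\in[\theta/2,T)$, the interval $J:=(\sigma-(\ell+1)h,\sigma]$ contains at least $\ell+1$ transmissions, so some node wins twice. Its second bid is at most $\Omega:=\operatorname{osc}_J\tilde y$. By (5), all bids at that instant are at most $\Omega/c$. Therefore $|\hat y_i(\sigma)-\tilde y_i(\sigma)|\le\Omega/c+\Omega$ for every $i$, whether or not node $i$ has transmitted since. With (A.1) and (A.3), this gives

$$
\Theta\le K\big(h|p|_{\mathcal I}+\Delta\big).\tag{A.4}
$$

Now let $Z\in\mathcal Z$ contain no active node. For each $i\in Z$, the value $\hat y_i$ is constant on some cell. On the second half of that cell, $y_i$ oscillates by at most $2\Theta$. By (8), (A.2) and (A.3),
$$\mu|p|_{\mathcal I}\le|p|_Z\le K(\Theta+\Delta).$$
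Substituting in (A.4) yields $\Theta\le Kh_0(\Theta+\Delta)+K\Delta$, with $K$ independent of $h_0$. Take $Kh_0\le1/2$. ∎

We can now choose the readings for Lemma 2. If the active nodes meet every critical set, let $S$ be the set of active nodes and use their first packet in each odd cell. Otherwise, let $S=\mathcal I$ and use the held values at the midpoints of the odd cells. In both cases $S$ gives a detectable pair. When $h\le h_0\mu$, every reading is within $K\Delta$ of the noise-free output.

**One time scale:**

For $Z\in\mathcal Z$, the subspace $\{p\in\mathcal R:|p|_Z=0\}$ is $A$-invariant. If it were nonzero, its complexification would contain an eigenvector that no node of $Z$ sees. Condition 1 excludes this, so $\mu>0$. For $h\le h_0\mu$, Lemma 2 with $f=B\hat u$ and $E=K\Delta$ gives (9).

**Overall SPNCS:**

If $\nu<\infty$, Lemma 1 gives $T^*>0$ such that $h=T^*\epsilon^{\nu-1}\le h_0\mu$ for small $\epsilon$. We run one frame observer for each equation in (6), both driven by $\hat u$.

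The fast observer runs in the time $\sigma$ with nominal pair $(A_{22},C_{2f})$. It uses the readings above minus $C_{s,i}\xi_o(s)$, so we may take $E=K(\Delta+|\delta_\xi|)$.

The slow observer runs in the time $t$ with nominal pair $(A_0,C_{1s})$. We take $\tau^s$ smaller than its cell length, so every slow node transmits in every cell. It uses these packets minus the corresponding rows of $\epsilon C_{1s}H\eta_o(s)$, so we may take $E=K(\Delta+\epsilon|\delta_\eta|)$.

For small $\epsilon$, Lemma 2 applies to both. With the smaller of the two rates $a$, and for $t\le t^*$,

$$
\begin{aligned}
|\delta_\eta(t)|&\le K\big(e^{-at/\epsilon}|\delta_\eta(0)|+\langle\delta_\xi\rangle_t+\Delta\big),\\
|\delta_\xi(t)|&\le K\big(e^{-at}|\delta_\xi(0)|+\epsilon\langle\delta_\eta\rangle_t+\Delta\big).
\end{aligned}\tag{A.5}
$$

Apply $\langle\cdot\rangle_t$ to both lines, use $\langle\langle f\rangle\rangle_t=\langle f\rangle_t$, and substitute the first line into the second. For $K^2\epsilon\le1/2$ this gives
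$$\langle\delta_\xi\rangle_t\le K\big(e^{-at}(|\delta_\xi(0)|+\epsilon|\delta_\eta(0)|)+\Delta\big).$$
Insert this in the first line of (A.5) and set $t=t^*$. Since $|\delta_\xi(0)|+\epsilon|\delta_\eta(0)|\le K(|\delta_x(0)|+\epsilon|\delta_z(0)|)$, we obtain (2). This proves item 1 of Theorem 2.

Under RR with $\ell h<\theta$, every node is active in every frame. The same proof then applies without Lemma 3. ∎

## Appendix B. Proof of Theorems 1 and 2: necessity

We construct two runs that deliver the same packets although their states stay apart. All limits are taken along a sequence of plants (7), whose index we suppress. For Theorem 2, $\epsilon\to0$ along the sequence. For Theorem 1, the sequence is constant.

**Experiments:**

Fix a critical set $Z=Z(w)$, where $w$ has eigenvalue $\lambda_w$. Let $w_0$ be a real unit vector in the span of $\operatorname{Re}w$ and $\operatorname{Im}w$. Put $\bar w:=(0,w_0)$ for Theorem 2 and $\bar w:=w_0$ for Theorem 1.

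Given a horizon $\Sigma>0$, a velocity $p=A\chi_0+Bu_0\in\mathcal R$ and $b>0$, define the experiment $\mathsf E(b)$ by
$$u\equiv u_0,\qquad\chi(0)=\chi_0+b\bar w,\qquad\hat y(0)=C\chi_0,$$
with initial estimate $\chi_0$. The nodes in $Z$ are noise-free. On every other node, slow or fast, the noise cancels the contribution of $be^{A\sigma}\bar w$ for $\sigma\le\Sigma+h$ and is zero afterwards. Up to that time, the measurements of these other nodes do not depend on $b$.

In Theorem 1 this noise is zero, because nodes outside $Z$ do not see $w$. In Theorem 2, we have $e^{A\sigma}\bar w=(0,e^{A_{22}\sigma}w_0)+O(\epsilon)$ on $[0,\Sigma]$, so the noise there is $O(\epsilon b)$ for fixed $\Sigma$.

Say that $Z$ can be *hidden* if, for every $\Sigma$ and far enough along the sequence, there are $0<b_2\le b_1/2$ and instants satisfying (4) for which $\mathsf E(b_1)$ and $\mathsf E(b_2)$ deliver the same packets on $[0,\Sigma]$. The two estimates at $\sigma=\Sigma$ then coincide, so (2) or (9) implies
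$$(b_1-b_2)|e^{A\Sigma}\bar w|\le(b_1+b_2)\big(ke^{-a\Sigma}+o(1)\big).$$
Passing to the limit gives

$$
\kappa e^{\Sigma\operatorname{Re}\lambda_w}\le3ke^{-a\Sigma},\tag{B.1}
$$

with $\kappa$ independent of $\Sigma$. This is false for large $\Sigma$. Hence *if (2) or (9) holds with fixed constants, no critical set can be hidden*. Under (3), the right side of (B.1) becomes $3k$, and the conclusion persists when $\operatorname{Re}\lambda_w>0$.

If $h\to\infty$, any critical set can be hidden by taking $p=0$ and placing the first fast transmission at $\sigma=h$. So every admissible MATI is $O(\epsilon)$, whatever the protocol. From now on we assume $h\le\bar h$ for a constant $\bar h$.

**Starvation:**

**Lemma 4.** Suppose that $p\in\mathcal R$, and that $Ce^{A\sigma}p$ converges with its derivative, uniformly on compact sets, to $\operatorname{Re}(ge^{\lambda\sigma})\not\equiv0$. Let $r=1$ if $\lambda$ is real and $r=2$ otherwise. If $|p|_Z/h^r\to0$, then $Z$ can be hidden under every greedy protocol.

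**Proof:** Fix $\Sigma$ and let $J:=[0,\Sigma+\bar h]$. Constants in this proof may depend on $\Sigma$. Let $\phi$ be a nonzero scalar component of the limit. By (A.1), it belongs to a node $i\notin Z$. Let $Y$ be the corresponding measured component. It is the same in all experiments, and it agrees up to time $\Sigma+h$ with the noise-free component for $b=0$. We use the latter on $J$, so that $Y'\to\phi$ and $Y''\to\phi'$.

We claim that, far enough along the sequence,

$$
\operatorname{osc}_IY\ge\kappa h^r\quad\text{for every interval }I\subseteq J\text{ of length }h/2.\tag{B.2}
$$

If $\lambda$ is real, $\phi$ has no zero, so $|Y'|\ge\kappa$ on $J$ and (B.2) follows. Otherwise, $\phi$ and $\phi'$ have no common zero. By uniform continuity there is $\theta_0\in(0,1]$ such that, on each subinterval of $J$ of length $l\le\theta_0$, one of $|Y'|$ and $|Y''|$ stays above $\kappa$. A first or second difference shows that $Y$ oscillates there by at least $\kappa l^2/8$. Taking $l=\min\{h/2,\theta_0\}$ and using $h\le\bar h$ proves (B.2).

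In $\mathsf E(b)$, we choose the instants recursively from $\sigma_0=0$. Given $\sigma_j\le\Sigma$ and the value $\hat Y$ held after $\sigma_j$, let $\sigma_{j+1}$ be the first maximizer of $|Y-\hat Y|$ on $[\sigma_j+h/2,\sigma_j+h]$. Beyond $\Sigma$, continue with period $h$.

By (B.2), node $i$ bids at least $\kappa h^r/2$ at each transmission in $[0,\Sigma]$. By (A.1), every node in $Z$ bids at most $K(|p|_Z+b)$. Far enough along the sequence, and for all sufficiently small $b$, this is less than $c\kappa h^r/2$. By (5), no node in $Z$ is then served on $[0,\Sigma]$.

For such $b$, the list of winners determines all instants and packet contents on $[0,\Sigma]$, by induction on $j$. The list has length at most $2\Sigma/h$, so only finitely many lists are possible. Among the infinitely many sufficiently small $b\in\{1/2,1/4,\dots\}$, two give the same list. These serve as $b_1$ and $b_2$. ∎

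**One time scale:**

Suppose Condition 1 fails for $w$ and $p$, where $p$ has eigenvalue $\lambda$ and is scaled so that $\operatorname{Re}p\ne0$. Then $\operatorname{Re}p\in\mathcal R$ and $|\operatorname{Re}p|_{Z(w)}=0$. By observability, $Ce^{A\sigma}\operatorname{Re}p=\operatorname{Re}(Cp\,e^{\lambda\sigma})\not\equiv0$. Lemma 4 applies for any fixed $h$, so (9) is impossible. This completes the proof of Theorem 1.

**Overall SPNCS:**

Let the MATI be admissible. Put $r=1$ if Condition 2 holds and $r=2$ otherwise. By Lemma 1, items 2 and 3 of Theorem 2 follow from

$$
h^r\le K\mu(\epsilon)\qquad\text{for all small }\epsilon.\tag{B.3}
$$

Suppose instead that $\mu/h^r\to0$ along a sequence $\epsilon\to0$. Passing to a subsequence, there are a fixed $Z\in\mathcal Z$ and vectors $p\in\mathcal R$ with $|p|_{\mathcal I}=1$ and $|p|_Z=\mu$.

The functions $Ce^{A\sigma}p$ solve differential equations of order $n$ with convergent coefficients and initial data of norm one. Along a further subsequence they converge, with all derivatives and uniformly on compact sets, to a solution $q\not\equiv0$ of the limiting equation.

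Let $D:=d/d\sigma$. Take the monic real polynomial of least degree that annihilates $q$, and factor it as $f_1f$ with $f_1$ irreducible over $\mathbb R$. Then
$$f(D)q=\operatorname{Re}(ge^{\lambda\sigma})\not\equiv0,$$
where $\lambda$ is a root of $f_1$. Replace $p$ by $f(A)p\in\mathcal R$. Now $Ce^{A\sigma}p\to\operatorname{Re}(ge^{\lambda\sigma})$, and $|p|_Z\le K\mu$ by (A.1). If $r=2$ or $\lambda$ is real, Lemma 4 shows that $Z$ can be hidden, which is a contradiction.

It remains to rule out nonreal $\lambda$ under Condition 2. Let $\pi_\epsilon$ be the characteristic polynomial of $\epsilon A_s$, so that $\pi_\epsilon(s)\to s^{n_x}$. By (6), $\pi_\epsilon(D)$ removes the slow part of $Ce^{A\sigma}p$. Hence, for some real vectors $\eta_\epsilon$,
$$C_fe^{A_f\sigma}\eta_\epsilon=\pi_\epsilon(D)\,Ce^{A\sigma}p\;\longrightarrow\;\operatorname{Re}(\lambda^{n_x}ge^{\lambda\sigma}),$$
with all derivatives. Since $(A_{22},C_{2f})$ is observable, $\eta_\epsilon$ converges to some $\eta_0\ne0$, and $f_1(A_{22})\eta_0=0$. Since $|p|_Z\to0$, we also have $C_{2f,Z}e^{A_{22}\sigma}\eta_0\equiv0$.

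Thus $(A_{22}-\bar\lambda I)\eta_0$ is an eigenvector with the nonreal eigenvalue $\lambda$, and no node of $Z$ sees it. This contradicts Condition 2 and proves (B.3). ∎

## Appendix C. Proof of Theorem 3

Let $N:=\lceil n_x/m\rceil\ge2$, and let $Z_*\in\mathcal Z$ have $m$ rows. Since some critical set differs from $\mathcal I$, so does $Z_*$. Fix a row $c_0$ of $C_0$ outside $Z_*$.

Each eigenvalue $\lambda$ of $A_{22}$ is a simple eigenvalue of $A$ at $\epsilon=0$. Its eigenvector $w$ therefore continues to an analytic eigenvector $p_w(\epsilon)$ of $A$, with $p_w(0)=(0,w)$. We normalize it by holding constant the product of its $z$-part with the left eigenvector of $A_{22}$ for $\lambda$.

**Generic properties:**

Each of the following fails only on a proper algebraic set of $(A_{11},A_{12},A_{21},C_{2s})$.

(a) $A_0$ is invertible, and for every $Z\in\mathcal Z$ the rows of $C_{0,Z}A_0^j$, $0\le j<N$, span $\mathbb R^{n_x}$.

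(b) The rows of $C_{0,Z_*}A_0^j$, $0\le j<N-1$, together with $c_0$, are linearly independent.

(c) $C_Z\,\frac{dp_w}{d\epsilon}(0)\ne0$ for each of the $n_z$ eigenvectors $w$ and every $Z\in\mathcal Z$.

These are finitely many rank conditions that are polynomial in the data, so one example for each suffices.

For (a) and (b), note that $(A_0,C_0)$ can be any pair. Let the first $m$ rows of $C_{0,Z}$ be the first $m$ unit rows. Let right multiplication by $A_0$ shift unit rows cyclically by $m$ places. For (b), let $c_0$ be the last unit row. These choices work because $(N-1)m<n_x\le Nm$.

For (c), differentiate the eigenvalue equation at $\epsilon=0$. The $x$-part of the derivative is $A_{12}w/\lambda$, and the $z$-part is linear in $A_{21}A_{12}w$. For $A_{21}=0$, the expression in (c) equals $C_{2s,Z}A_{12}w/\lambda$, which can be made nonzero.

**Lower bound on $\mu$:**

Decompose any $p$ as $(\xi,-L\xi)+\sum_w\alpha_wp_w$. The associated spectral projectors are integrals of $(sI-A)^{-1}$ over fixed contours. By Cayley–Hamilton, they are polynomials in $A$ with bounded coefficients. By (A.1), which also holds over $\mathbb C$, each summand has $Z$-seminorm at most $K|p|_Z$.

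By (6), $CA^j(\xi,-L\xi)=\epsilon^jC_sA_s^j\xi$. So (a) gives $|(\xi,-L\xi)|_Z\ge\kappa\epsilon^{N-1}|\xi|$ for small $\epsilon$, and (c) gives $|p_w|_Z\ge\kappa\epsilon$. Since $N\ge2$, we obtain $|p|_Z\ge\kappa\epsilon^{N-1}|p|$. Together with $|p|_{\mathcal I}\le K|p|$, this yields $\mu\ge\kappa\epsilon^{N-1}$.

**Upper bounds on $\mu$ and the MATI:**

By (b), there are vectors $\xi_\epsilon\to\xi_0$ with $c_0\xi_\epsilon=1$ and $C_{s,Z_*}A_s^j\xi_\epsilon=0$ for $0\le j<N-1$. Put $p:=(\xi_\epsilon,-L\xi_\epsilon)$. It lies in $\mathcal R$, because $\det A=\epsilon^{n_x}\det A_0\det A_{22}\ne0$. Moreover,
$$|p|_{Z_*}\le K\epsilon^{N-1},\qquad Ce^{A\sigma}p=C_se^{\epsilon A_s\sigma}\xi_\epsilon\to C_0\xi_0\ne0.$$
Hence $\mu\le K\epsilon^{N-1}$ and $\nu=N$. By item 1 of Theorem 2, some $T^*\epsilon^N$ is admissible.

Finally, suppose an admissible MATI had $h/\epsilon^{N-1}\to\infty$ along a sequence $\epsilon\to0$. Appendix B shows that $h$ is bounded, so Lemma 4 applies to these $p$ with $\lambda=0$. Then $Z_*$ can be hidden, which (B.1) rules out. Therefore $\tau^f_{\rm mati}=\epsilon h=O(\epsilon^N)$. ∎
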